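# Language Generation with a Constant Fraction of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In language generation in the limit, a generator sees examples of an unknown language $K$ and must eventually output only new strings of $K$. Mehrotra, Velegkas, Yu, and Zhou [MVYZ25] showed that every countable collection can be generated when the fraction of invalid examples tends to zero, and that deterministic generators can fail at any constant fraction. They also modeled a curriculum by requiring the $n$-th example, if valid, to be among the first $Mn$ strings of $K$. Their impossibility result persists under this restriction, which leaves the question:

*Can a curriculum make a constant noise rate tolerable?*

We show that it can, once the generator is randomized.

- **With a curriculum.** At every noise rate $c<1$, every countable collection has a generator that stops hallucinating altogether with a positive probability depending only on $c$ and $M$. The optimal probability is
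$$\Theta\left(\min\left\{1,\ \frac{\ln(1/c)}{\ln(M/(1-c))}\right\}\right).$$
For $M\ge2$ and $cM\le1/4$, the optimal failure probability is $\Theta(cM\ln\frac1{cM})$.
- **Without a curriculum.** At every noise rate $c>0$, no positive success probability can be guaranteed, even for regular languages. This remains true if $Mn$ is replaced by any superlinear bound.

Thus randomness and a curriculum together overcome constant noise, although neither does alone.

## 1 Introduction

Kleinberg and Mullainathan [KM24] model language generation as a game. An adversary picks a target $K$ from a known countable collection and lists its strings. After each one, the generator outputs a string that has not yet appeared. It *generates in the limit* if all but finitely many outputs lie in $K$. This is possible for every countable collection.

**Generation under Contamination.** Training corpora contain errors. Raman and Raman [RR25] showed that finitely many invalid examples are harmless, and [MVYZ25] extended this to any vanishing fraction. But the error rate of a corpus has no reason to fall as the corpus grows, so a constant rate $c$ is the natural assumption.

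Here [MVYZ25] found a simple obstruction. Take an integer $q>1/c$ and the $q$ languages $\{z\in\mathbb N:z\not\equiv e \pmod q\}$. The stream $1,2,3,\dots$ has noise rate below $c$ for each of them, yet no string belongs to them all.

**Curricula.** The same paper calls an adversary *$M$-bounded* if, for large $n$, its $n$-th example is either invalid or among the first $Mn$ strings of $K$. This models training on easy examples first, and the authors suggest that it may be what permits learning from heavily contaminated data. Their positive results in this model concern density and still require vanishing noise. Indeed, the stream above is $1$-bounded.

The obstruction says little about randomized generators. One that picks a random residue class and stays in it never errs, with probability $1-1/q$. This raises two questions.

> **Question 1.** Under a constant noise rate, can every countable collection be generated in the limit with good probability?

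> **Question 2.** Does the answer depend on the order of the data?

We ask that, with good probability, the *whole run* contain finitely many errors. This is much stronger than matching the error rate of the data.

**Roadmap.** Section 4 reduces generation to an online selection problem, and Section 5 solves that problem. Section 6 proves the lower bounds. Section 7 combines the two sides.

### 1.1 Informal Results

Let $p^\star(c,M)$ be the best success probability attainable for all countable collections against $M$-bounded adversaries with noise rate $c$ and arbitrary omissions. As in [KM24, MVYZ25], the target and the stream are fixed in advance. Put
$$\alpha=\frac{\ln(M/(1-c))}{\ln(1/c)}.$$

**Informal Theorem 1 (Optimal Success Probability; Theorem 7.1).** *For all $c\in(0,1)$ and $M\ge1$, we have $p^\star=\Theta(\min\{1,1/\alpha\})$. Moreover:*

1. *If $M\ge2$ and $cM\le1/4$, then $1-p^\star=\Theta(cM\ln\frac1{cM})$.*
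2. *If $M=c^{-a}$ for a fixed non-integer $a>0$, then $p^\star\to1/\lceil a\rceil$ as $c\to0$.*
3. *If $\alpha\to\infty$ while $c\to0$ or $c\to1$, then $p^\star=(1+o(1))/\alpha$.*

The guarantee does not depend on the collection or on the index of the target. It is positive even when most of the data is invalid, and it decays only logarithmically as the curriculum loosens. At low noise it falls in steps $1,\frac12,\frac13,\dots$ as $M$ passes $c^{-1},c^{-2},\dots$.

**Informal Theorem 2 (Linear Displacement Is Necessary and Sufficient; Theorem 7.2).** *Fix $c\in(0,1)$, and replace $Mn$ by a nondecreasing bound $g(n)$. Every countable collection admits a positive guaranteed success probability if and only if $\liminf g(n)/n<\infty$.*

So at constant noise, the condition of [MVYZ25] marks the exact point at which generation itself becomes possible.

Our generators have three limitations, and we prove that each is unavoidable. They fail with positive probability, they give no density guarantee, and they use more than membership queries (Section 7.3).

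### 1.2 Technical Overview

**Upper Bounds.** The priorities of [MVYZ25] order the languages so that the part of the list ending at $K$ stabilizes and contains only languages that fit the stream. Under vanishing noise these languages have infinite intersection. Under constant noise they need not, so some must be discarded.

The generator does not know where the stable part of the list ends. We therefore scan the list and accept or reject each language irrevocably, reusing one random seed at every step. The accepted languages must have infinite intersection, and *each* fitting language must be accepted with good probability, however many precede it.

The curriculum makes this possible. In the limit, the stream becomes an unknown probability measure on membership patterns. For each fitting language, a $1-c$ portion of this measure is dominated by a known measure of mass $M$. We search for the unknown measure by multiplicative weights, moving the weights in one direction only. Monotonicity lets random points sampled early support every later acceptance. The total weight crosses only logarithmically many scales, and the seed guesses the relevant one.

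**Lower Bounds.** A locking argument shows that every generator makes essentially irrevocable commitments. In our instance, a seed that keeps $m$ regions of the universe available can commit to at most a $(1-c)^m$ fraction of the current candidates. The adversary then removes regions at random, which it can afford to do for time $\ln(M/(1-c))$ on a logarithmic clock. A seed spends expected time at most $1/m$ with exactly $m$ regions available. Hence
$$p\cdot\ln\frac M{1-c}\ \le\ \sum_{m\ge1}\frac{(1-c)^m}{m}\ =\ \ln\frac1c .$$

### 1.3 Open Problems

For fixed $c$ and $M\to\infty$, we determine $p^\star$ only up to a constant factor. Is $1/\alpha$ the exact asymptotic value there too? We do not treat adversaries that react to the generator's outputs. It would also be useful to know which concrete collections admit efficient versions of our generators.

## 2 Related Work

**Generation with Noise.** The closest work is [MVYZ25]. We take from it the noise model, bounded displacement, and the priority ordering, which builds on the intersection algorithm of Charikar and Pabbaraju [CP25]. It characterizes the collections that deterministic generators can handle at noise rate $c$. Our guarantees hold for all countable collections.

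Finite noise is studied in [RR25, BPZ26, LZ26]. Kleinberg, Peale, and Reingold [KPR26] and Li, Raman, and Tewari [LRT26] bound the generator's mistakes in terms of the invalid examples it receives. At a constant noise rate, those bounds allow linearly many mistakes.

**Randomness and Order.** Cai et al. [CLS+26] show that randomness improves the optimal density against oblivious adversaries from $1/2$ to $1-1/e$. Panigrahi, Wei, and Zhang [PWZ26] study fixed and helpful orders of valid examples. Probabilistic learning in the limit was studied by Pitt [Pit89].

**Techniques.** Our selection problem resembles online contention resolution [FSZ16], particularly its oblivious version [FLT+22], though the constraint and the promise differ. Domination by a measure of bounded mass is the assumption of smoothed online learning [HRS21]. Monotone multiplicative updates are familiar from online set cover [AAA+09], and log-uniform thresholds from online search [EFKT01]. Lemma 6.3 is a randomized form of the locking argument of Blum and Blum [BB75].

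## 3 Preliminaries and Model

**Notation.** The universe is $\mathbb N=\{1,2,\dots\}$ with its usual order. A *language* is an infinite subset of $\mathbb N$, and $L[m]$ denotes its first $\lfloor m\rfloor$ elements. A countable collection is written $\mathcal L=\{L_1,L_2,\dots\}$, with repetitions if it is finite. The total mass of a measure $\mu$ is $|\mu|$. Throughout, $c\in(0,1)$, $M\ge1$, and
$$\beta=1-c,\qquad \ell=\ln(M/\beta),\qquad \alpha=\ell/\ln(1/c).$$

A *stream* is a sequence $x_1,x_2,\dots$ of distinct strings, and $S_n=\{x_1,\dots,x_n\}$. A stream may omit any part of the target.

**Definition 1 (Noise and Displacement; after [MVYZ25]).** A stream has *$c$-noise* for $K$ if $|S_n\setminus K|\le cn$ for all large $n$. For nondecreasing $g:\mathbb N\to[1,\infty)$, it has *displacement $g$* for $K$ if, for all large $n$, either $x_n\notin K$ or $x_n\in K[g(n)]$. It is *$M$-bounded* if this holds with $g(n)=Mn$.

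**Definition 2 (Randomized Generation).** A *randomized generator* draws a seed. At step $n$ it outputs $w_n\notin S_n\cup\{w_1,\dots,w_{n-1}\}$ as a measurable function of the seed and $x_1,\dots,x_n$. A run *succeeds* for $K$ if $w_n\in K$ for all large $n$.

We define $p^\star(c,M)$ as the supremum of the $p$ with the following property. Every countable $\mathcal L$ has a randomized generator that succeeds with probability at least $p$, for every $K\in\mathcal L$ and every $M$-bounded stream with $c$-noise for $K$.

As in [MVYZ25], the generator may use any information about $\mathcal L$, but learns about $K$ only from the stream.

Our algorithms need less than $M$-boundedness. Fix an infinite set $\mathcal T\subseteq\mathbb N$ of *checkpoints*, known to the generator. The default is $\mathcal T=\mathbb N$.

**Definition 3 (Curriculum).** A stream is a *$(c,M)$-curriculum* for $K$ if $|S_n\cap K[Mn]|\ge\beta n$ for all large $n\in\mathcal T$.

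**Lemma 3.1.** *Suppose $g(n)\le Mn$ for all $n\in\mathcal T$. Then a stream with $c$-noise and displacement $g$ for $K$ is a $(c,M)$-curriculum for $K$.*

*Proof.* Let the displacement bound hold from step $n_0$ on, and let $n\in\mathcal T$ be large. Each $x_m\in K$ with $n_0\le m\le n$ lies in $K[g(m)]\subseteq K[Mn]$. The finitely many earlier valid examples also lie in $K[Mn]$. So $S_n\cap K[Mn]=S_n\cap K$, which has at least $\beta n$ elements. ∎

**Example 3.2 (Zipf Sampling Gives a Curriculum).** Draw strings independently from $K$, giving its $j$-th string probability proportional to $j^{-\sigma}$, where $\sigma>1$. Remove duplicates, and insert invalid strings arbitrarily subject to $c$-noise. For each $\varepsilon\in(0,\beta)$ there is $M=M(\sigma,\varepsilon)$ such that the result is almost surely a $(c+\varepsilon,M)$-curriculum.

To see this, consider $t$ draws. Each string of rank at most $t^{1/\sigma}$ appears with probability bounded below. The expected number of draws of rank above $Rt^{1/\sigma}$ is $O(R^{1-\sigma}t^{1/\sigma})$. Chernoff bounds apply to both counts, the first by negative association [DR98]. By Borel–Cantelli, for suitable constants $a$ and $R$ and all large $t$, there are at least $at^{1/\sigma}$ distinct draws, and at most $\varepsilon at^{1/\sigma}$ of them have rank above $Rt^{1/\sigma}$. So $M=\max\{1,R/a\}$ works.

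## 4 Algorithmic Template

### 4.1 Limit Measures

Let $\Omega=\{0,1\}^{\mathbb N}$ and $Z_i=\{\omega:\omega_i=1\}$. The *type* of a string $z$ is $\tau(z)=(\mathbf 1[z\in L_i])_{i\ge1}\in\Omega$. For finite $F\subseteq\mathbb N$, put
$$\langle F\rangle_n=\frac1n\sum_{z\in F}\delta_{\tau(z)}.$$

Since $\Omega$ is compact and metrizable, every sequence of measures of bounded mass has a weakly convergent subsequence. Weak limits preserve inequalities between measures, and the masses of clopen sets converge.

By a diagonal argument, fix an infinite $\mathcal T'\subseteq\mathcal T$ along which $\langle L_i[Mn]\rangle_n$ converges to a measure $\nu_i$ for every $i$. These measures do not depend on the stream. They have two properties.

- **(P1)** $\nu_i$ has mass $M$ and is concentrated on $Z_i$.
- **(P2)** If $I$ is finite and $\bigcap_{i\in I}L_i$ is finite, then $\nu_k(\bigcap_{i\in I}Z_i)=0$ for every $k$.

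**Definition 4 (Compatible Lists).** A list of indices $(i_1,\dots,i_t)$ is *compatible* if there are a probability measure $\mu$ and measures $\mu_1,\dots,\mu_t$ on $\Omega$ such that
$$\mu_j\le\mu,\qquad \mu_j\le\nu_{i_j},\qquad|\mu_j|\ge\beta\qquad(1\le j\le t).$$

**Lemma 4.1.** *If one stream is a $(c,M)$-curriculum for each of $L_{i_1},\dots,L_{i_t}$, then $(i_1,\dots,i_t)$ is compatible.*

*Proof.* Pass to a subsequence of $\mathcal T'$ along which $\langle S_n\rangle_n\to\mu$ and $\langle S_n\cap L_{i_j}[Mn]\rangle_n\to\mu_j$ for every $j$. The corresponding inequalities hold at all large checkpoints, so they hold in the limit. ∎

### 4.2 From Online Selection to Generation

**Definition 5 (Selector).** A *selector* reads a finite list of indices and accepts or rejects each entry. Its decision on the $j$-th entry depends only on a random seed and the first $j$ entries. It is a *$p$-selector* if:

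1. on every list, almost surely, the accepted languages have infinite intersection (an empty intersection is $\mathbb N$);
2. the last entry of every compatible list is accepted with probability at least $p$.

**Theorem 4.2.** *If $\mathcal L$ has a $p$-selector, then it has a randomized generator that succeeds with probability at least $p$ on every $(c,M)$-curriculum for every $K\in\mathcal L$.*

**Pseudocode.**

> **Algorithm 1.** Draw the selector's seed once. At step $n$:
>
> 1. For each $i\le n$, find the last checkpoint $m\le n$ with $|S_m\cap L_i[Mm]|<\beta m$, taking $m=0$ if there is none. Set $P_i^{(n)}=i+m$.
> 2. Sort $1,\dots,n$ by increasing $P_i^{(n)}$, breaking ties by index.
> 3. Run the selector on this list with the fixed seed.
> 4. Output the least unused string in the intersection of the accepted languages, or the least unused string overall if there is none.

*Proof of Theorem 4.2.* Let $K=L_k$. Each $P_i^{(n)}$ is nondecreasing in $n$. It stabilizes if the stream is a $(c,M)$-curriculum for $L_i$, and otherwise tends to infinity. In particular, $P_k^{(n)}$ stabilizes at some value $P$, and only indices $i\le P$ can precede $k$.

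Hence the initial segment of the sorted list ending at $k$ is eventually a fixed list $(i_1,\dots,i_t=k)$, all of whose priorities stabilize. This list does not depend on the seed, and it is compatible by Lemma 4.1.

With probability at least $p$, the selector accepts its last entry. It then accepts $k$ at every large step, whatever follows $k$ in the sorted list. There are countably many finite lists, so almost surely all the intersections in line 4 are infinite. On these two events, all late outputs lie in $K$. ∎

## 5 Generation with Constant Noise Rate

We give two selectors. In this section, $Z_j$ and $\nu_j$ abbreviate $Z_{i_j}$ and $\nu_{i_j}$ for the list being read.

### 5.1 Arbitrary Noise Rates

**Theorem 5.1.** *For every $s>1$, every countable collection has a $p$-selector with*
$$p=\Big(1-\frac1s\Big)^2\frac{\beta}{\ln(s^2M/\beta)}.$$

**Pseudocode.** Set
$$\varepsilon=\frac{\beta}{s^2M},\qquad \delta=\frac\beta s\Big(1-\frac1s\Big),\qquad Y=\frac{\ln(1/\varepsilon)}{s-1},$$
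so that $\delta+\varepsilon M=\beta/s$. The selector grows a measure and samples a single type from it.

> **Algorithm 2.** Set $W_0=0$ and $v_0=1$. Draw $u$ with $\ln u$ uniform on $[0,Y]$. On the $j$-th entry:
>
> 1. For $\eta\ge0$, let $W^\eta=W_{j-1}+(e^\eta-1)\big(W_{j-1}|_{Z_j}+\varepsilon\nu_j\big)$.
> 2. Let $\eta_j$ be the least $\eta$ with $W^\eta(Z_j)\ge\delta(1+|W^\eta|)$. Set $W_j=W^{\eta_j}$ and $v_j=1+|W_j|$.
> 3. If $v_{j-1}<u\le v_j$, draw $\omega$ from the measure $W_j-W_{j-1}$, normalized.
> 4. Accept if $\omega$ has been drawn, now or earlier, and $\omega\in Z_j$.

All the mass added in line 1 lies in $Z_j$, and it tends to infinity with $\eta$. Since $\delta<1$, the number $\eta_j$ exists. The measures $W_j$ are deterministic. The seed holds $u$ and, for each finite list, an independent sample for use in line 3.

**Analysis.**

*Proof of Theorem 5.1.* The type $\omega$ lies in $Z_j$ for every accepted entry. It is drawn from a measure absolutely continuous with respect to a finite sum of the $\nu_j$. By (P2), the accepted languages almost surely have infinite intersection.

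Now take a compatible list of length $t$, with witnesses $\mu,\mu_1,\dots,\mu_t$. Put $H=\sum_{j\le t}\eta_j$.

*Upper bound on the mass.* For $\eta<\eta_j$,
$$\frac{d}{d\eta}\big(1+|W^\eta|\big)=W^\eta(Z_j)+\varepsilon M\le(\delta+\varepsilon M)\big(1+|W^\eta|\big).$$
Integrating over all entries gives
$$v_t\le e^{\beta H/s}.\tag{1}$$

*Lower bound on the mass.* Let $f_j=d\mu_j/d\mu$. By (P1) we may take $0\le f_j\le\mathbf 1_{Z_j}$. Also $\int f_j\,d\mu\ge\beta$ and $f_j\mu\le\nu_j$.

Put $V_j=W_j+\varepsilon\mu$. Then $W_{j-1}|_{Z_j}+\varepsilon\nu_j\ge f_jV_{j-1}$. By convexity of the exponential,
$$V_j\ge\big(1+(e^{\eta_j}-1)f_j\big)V_{j-1}\ge e^{\eta_jf_j}\,V_{j-1}.$$
Since $V_0=\varepsilon\mu$ and $\varepsilon\le1$, Jensen's inequality gives
$$v_t\ge|V_t|\ge\varepsilon\int e^{\sum_j\eta_jf_j}\,d\mu\ge\varepsilon e^{\beta H}.\tag{2}$$
By (1) and (2), $v_t\ge\varepsilon v_t^{\,s}$. That is, $\ln v_t\le Y$.

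*Acceptance.* It follows that, for each $j\le t$, the type is drawn at entry $j$ with probability
$$\frac{\ln(v_j/v_{j-1})}{Y}\ge\frac{v_j-v_{j-1}}{v_tY}=\frac{|W_j-W_{j-1}|}{v_tY}.$$
So the last entry is accepted with probability at least
$$\sum_{j\le t}\frac{(W_j-W_{j-1})(Z_t)}{v_tY}=\frac{W_t(Z_t)}{v_tY}\ge\frac\delta Y=p.\qquad∎$$

### 5.2 Small Noise Rates

When $c$ is small, a fitting language usually contains many sampled types at once. The next selector starts with many types and gradually discards them.

**Theorem 5.2.** *Every countable collection has a $p$-selector in each of the following cases.*

*(a) $y:=cM\le1/4$, and $p=1-7y\ln(1/y)$.*

*(b) $s>2$ and $cs^3<\beta$, and*
$$p=\Big(1-\frac2s\Big)\Big/\left\lceil\frac{\ell}{(1-1/s)\,\ln(\beta/(cs^3))}\right\rceil .$$

In both cases $c<1/2$.

**Pseudocode.** The parameters are an intensity $\lambda>0$ and a threshold function $\Phi$. The latter is either a positive constant or $\Phi(G)=\gamma G$ with $\gamma>0$.

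> **Algorithm 3.** Let $\nu=\nu_1$ be the measure of the first entry. Draw a Poisson process on $\Omega\times[0,1]$ with intensity $\lambda\,\nu\otimes\mathrm{Leb}$. Set $\psi_0\equiv1$. On the $j$-th entry:
>
> 1. If $\nu(Z_j)=0$, set $\psi_j=\psi_{j-1}$, reject, and move to the next entry.
> 2. For $\eta\ge0$, let $\psi^\eta=\psi_{j-1}\exp(-\eta\mathbf 1_{\Omega\setminus Z_j})$.
> 3. Let $\eta_j$ be the least $\eta$ with $\int_{\Omega\setminus Z_j}\psi^\eta\,d\nu\le\Phi\big(\int\psi^\eta\,d\nu\big)$. Set $\psi_j=\psi^{\eta_j}$.
> 4. Call a point $(\omega,u)$ of the process *active* if $u\le\psi_j(\omega)$. Accept if some point is active and every active point has $\omega\in Z_j$.

As $\eta\to\infty$, the left side in line 3 tends to zero and the right side to a positive limit. So $\eta_j$ exists. The weights $\psi_j$ depend on neither $\lambda$ nor the Poisson process. The seed holds one process for each possible first entry.

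**Analysis.**

**Lemma 5.3.** *Algorithm 3 satisfies condition 1 of Definition 5. Suppose further that $c<1/2$ and the list is compatible of length $t$, and put $G=\int\psi_t\,d\nu$. Then*
$$G\ge\beta\exp\Big(-\frac c\beta\int_G^M\frac{dv}{\Phi(v)}\Big),\tag{3}$$
*and the last entry is accepted with probability at least*
$$e^{-\lambda\Phi(G)}-e^{-\lambda G}.\tag{4}$$

*Proof.* The weights never increase. So a point active at the last accepted entry was active at every earlier entry, and its type lies in every accepted $Z_j$. Condition 1 follows from (P2).

Let $\mu,\mu_1,\dots,\mu_t$ witness compatibility. Since $\mu(Z_j)\ge|\mu_j|\ge\beta$, we have $\mu_1(\Omega\setminus Z_j)\le c$. Thus $\nu(Z_j)\ge\mu_1(Z_j)\ge\beta-c>0$, and line 1 never applies.

For $\eta<\eta_j$,
$$-\frac d{d\eta}\int\psi^\eta\,d\nu=\int_{\Omega\setminus Z_j}\psi^\eta\,d\nu>\Phi\Big(\int\psi^\eta\,d\nu\Big).$$
The total weight falls from $M$ to $G$, so $H:=\sum_j\eta_j\le\int_G^Mdv/\Phi(v)$. Also $\int\ln(1/\psi_t)\,d\mu_1\le cH$. By Jensen's inequality,
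$$G\ge\int\psi_t\,d\mu_1\ge|\mu_1|\,e^{-cH/|\mu_1|}\ge\beta e^{-cH/\beta}.$$
This proves (3).

Let $B=\int_{\Omega\setminus Z_t}\psi_t\,d\nu$, so that $B\le\Phi(G)$. The numbers of active points outside and inside $Z_t$ are independent Poisson variables with means $\lambda B$ and $\lambda(G-B)$. The acceptance probability is therefore $e^{-\lambda B}-e^{-\lambda G}$, which proves (4). ∎

*Proof of Theorem 5.2.* (a) Take $\Phi\equiv y$ and $\lambda=6\ln(1/y)$. The integral in (3) is at most $1/c$, and $\beta\ge3/4$. So $G\ge\beta e^{-1/\beta}>1/6$. By (4), the acceptance probability is at least
$$1-6y\ln(1/y)-y\ \ge\ 1-7y\ln(1/y).$$

(b) Take $\Phi(G)=\gamma G$ with $\gamma=cs/\beta$. Then (3) reads $\ln(M/G)\le\ell+\frac1s\ln(M/G)$, so
$$0\le\ln(M/G)\le D:=\frac{\ell}{1-1/s}.$$
Put $d=\ln(\beta/(cs^3))=\ln(1/(\gamma s^2))$ and $k=\lceil D/d\rceil$. Let the seed choose $\lambda$ uniformly from $\{se^{id}/M:1\le i\le k\}$.

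For at least one of these choices, $s\le\lambda G\le se^d=1/(\gamma s)$. For that choice, (4) is at least $e^{-1/s}-e^{-s}\ge1-2/s$. ∎

## 6 Lower Bounds

Let $\mathcal P$ be the countable collection of nonempty periodic subsets of $\mathbb N$. Written in unary, these are regular languages.

**Theorem 6.1.** *Suppose a randomized generator succeeds with probability at least $p$ for every $K\in\mathcal P$ and every $M$-bounded stream with $c$-noise that lists all of $K$. Then:*

*(a) $p\le1/\alpha$.*

*(b) If $k\ge1$ and $R\ge2$ are integers with $R^k\le M$, then $p\le\frac1{k+1}+\frac2{\sqrt{cR}}$.*

*(c) If $M\ge2$ and $y=cM\le1/4$, then $1-p\ge\frac1{10}\,y\ln(1/y)$.*

Fix such a generator for the rest of this section.

### 6.1 The Hard Instance

Fix $\varepsilon>0$ and integers $N>N_0\ge1$ with $N/N_0<M/\beta$. Choose a rational $b=r/q\in(\beta,1)$ so close to $\beta$ that
$$bN/N_0<M\qquad\text{and}\qquad b^m\le\beta^m+\varepsilon/2\quad(1\le m\le N).$$

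**Languages.** Cut $\mathbb N$ into blocks $\{iq+1,\dots,iq+q\}$ for $i\ge0$. The string $iq+e$, with $e\in[q]$, has *region* $i\bmod N$ and *position* $e$. Call $A\subseteq\mathbb Z_N$ *admissible* if $|A|\ge N_0$.

A *pattern* on $A$ is a tuple $h=(h_a)_{a\in A}$ of $r$-element subsets of $[q]$. Let $K_{A,h}\in\mathcal P$ consist of the strings whose region $a$ lies in $A$ and whose position lies in $h_a$.

**Streams.** A *schedule* is a finite or infinite sequence $C_1,C_2,\dots$ of admissible sets. In round $t$ it lists one whole block. If $t$ is a perfect square, this is the first unlisted block. Otherwise, it is the first unlisted block with region in $C_t$.

**Lemma 6.2.** *If $C_t\subseteq A$ for all large $t$, then the stream lists all of $\mathbb N$, and it is $M$-bounded with $c$-noise for every $K_{A,h}$.*

*Proof.* The square rounds ensure that every block is listed. All but $O(\sqrt t)$ of the first $t$ rounds contain exactly $r$ strings of $K_{A,h}$. So the noise rate tends to $1-b<c$.

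Among the first $N\lceil t/N_0\rceil$ blocks, at least $t$ have region in $C_t$. So round $t$ lists one of the first $N\lceil t/N_0\rceil$ blocks. Each block contains at most $r$ strings of $K_{A,h}$, and a step $n$ in round $t$ satisfies $n>q(t-1)$. Hence a valid $x_n$ has rank at most $(bN/N_0)n+O(1)$ in $K_{A,h}$. This is at most $Mn$ for large $n$. ∎

### 6.2 Locking the Generator

An *$A$-extension* of a finite schedule appends finitely many admissible subsets of $A$, possibly none. For a finite schedule $\pi$ and $1\le t_0\le|\pi|$, let $E(K,t_0,\pi)$ be the event that the outputs at the ends of rounds $t_0,\dots,|\pi|$ all lie in $K$. This is an event about the seed, and it can only shrink when $\pi$ is extended.

Fix $\zeta>0$. Say that $\pi$ *locks* $K=K_{A,h}$ at $t_0$ if every $A$-extension $\pi'$ of $\pi$ satisfies
$$\Pr[E(K,t_0,\pi')]\ge p-\zeta\qquad\text{and}\qquad\Pr[E(K,t_0,\pi)\setminus E(K,t_0,\pi')]\le\zeta .$$
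In that case, every $A$-extension of $\pi$ also locks $K$ at $t_0$.

**Lemma 6.3.** *For admissible $A$, every finite schedule has an $A$-extension that locks $K_{A,h}$ for every pattern $h$ on $A$.*

*Proof.* Locks persist under $A$-extension and there are finitely many patterns. So it suffices to lock one language $K=K_{A,h}$.

We claim that there is a nonempty $A$-extension $\pi$ such that $\Pr[E(K,|\pi|,\pi')]\ge p-\zeta$ for all $A$-extensions $\pi'$ of $\pi$. Otherwise we can build successive $A$-extensions $\pi_1,\pi_2,\dots$, of strictly increasing lengths, with
$$\Pr[E(K,|\pi_i|,\pi_{i+1})]<p-\zeta\qquad\text{for all }i.$$
By Lemma 6.2, the generator succeeds for $K$ with probability at least $p$ on the limiting stream. But success implies that, for some $i$, all end-of-round outputs from round $|\pi_i|$ on lie in $K$. These events increase with $i$, and each has probability below $p-\zeta$. This contradiction proves the claim.

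Put $t_0=|\pi|$. Among the $A$-extensions $\pi'$ of $\pi$, choose one for which $\Pr[E(K,t_0,\pi')]$ is within $\zeta$ of the infimum. It locks $K$ at $t_0$. ∎

A *chain* is a sequence $A_0\supsetneq\dots\supsetneq A_j$ of admissible sets. Put $\varphi(0)=0$ and $\varphi(m)=\beta^m$ for $m\ge1$.

**Lemma 6.4 (Available Regions).** *One can assign to each chain $(A_0,\dots,A_j)$ a set $\Lambda_j\subseteq A_j$, depending only on that chain and the seed, such that $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ along every chain and*
$$\mathbb E\,\varphi(|\Lambda_j|)\ge p-\varepsilon .$$

*Proof.* Let $F$ be the number of pairs $(A,h)$, and take $\zeta=\varepsilon/(2F+2)$.

Let $\pi_{-1}$ be the empty schedule. Using Lemma 6.3, choose an $A_j$-extension $\pi_j$ of $\pi_{j-1}$ that locks each $K_{A_j,h}$ at some round $t_{j,h}$. Make these choices as functions of $(A_0,\dots,A_j)$ alone. Let $\mathcal H_j$ be the random set of patterns $h$ on $A_j$ for which $E(K_{A_j,h},t_{j,h},\pi_j)$ occurs. Define
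$$\Lambda_j=\Big\{a\in A_j:\ \bigcap_{h\in\mathcal H_i}h_a\neq\emptyset\ \text{ for every }i\le j\Big\},$$
where an intersection over no patterns is $[q]$. These sets are nested.

Let $\rho$ be the fraction of patterns on $A_j$ that lie in $\mathcal H_j$. Locking gives $\mathbb E\rho\ge p-\zeta$. For each $a\in\Lambda_j$, the sets $h_a$ with $h\in\mathcal H_j$ share some position. A uniformly random pattern contains these positions independently, each with probability $b$. Hence $\rho\le b^{|\Lambda_j|}$.

It remains to treat the case $\Lambda_j=\emptyset$. Let $w$ be the last output on $\pi_j$. For each $i\le j$, the schedule $\pi_j$ is an $A_i$-extension of $\pi_i$. So, outside an event of probability at most $F\zeta$,
$$w\in K_{A_i,h}\qquad\text{for all }i\le j\text{ and all }h\in\mathcal H_i .$$
Suppose this holds and $\rho>0$. Then the region $a$ of $w$ lies in $A_j$, and the position of $w$ shows that $a\in\Lambda_j$. Therefore
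$$p-\zeta\le\mathbb E\rho\le\mathbb E\big[b^{|\Lambda_j|}\,\mathbf 1[\Lambda_j\ne\emptyset]\big]+F\zeta\le\mathbb E\,\varphi(|\Lambda_j|)+\frac\varepsilon2+F\zeta.\qquad∎$$

### 6.3 Proof of Theorem 6.1

In each part we draw a random chain, independently of the seed, starting from $A_0=\mathbb Z_N$. Write $m_j=|\Lambda_j|$. This sequence is nonincreasing, and $\Lambda_{j+1}\subseteq\Lambda_j\cap A_{j+1}$. Averaging Lemma 6.4 over the chain gives $\mathbb E\varphi(m_j)\ge p-\varepsilon$.

**Part (a).** For $j<N-N_0$, obtain $A_{j+1}$ by deleting a uniformly random element of $A_j$. Given the seed and $A_0,\dots,A_j$, we have $m_{j+1}<m_j$ with probability at least $m_j/(N-j)$.

For fixed $m\ge1$, the events $\{m_j=m>m_{j+1}\}$ are disjoint. Hence
$$\sum_{j<N-N_0}\frac{\Pr[m_j=m]}{N-j}\le\frac1m .$$
Multiplying by $\beta^m$ and summing over $m$ gives
$$(p-\varepsilon)\sum_{i=N_0+1}^N\frac1i\le\sum_{m\ge1}\frac{\beta^m}m=\ln\frac1c .$$
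Let $\varepsilon\to0$. Then let $N_0\to\infty$ with $N/N_0\to M/\beta$ from below. The harmonic sum tends to $\ell$, so $p\le1/\alpha$.

**Part (b).** Take $N=R^k$ and $N_0=1$. For $j<k$, let $A_{j+1}$ be a uniformly random subset of $A_j$ of size $|A_j|/R$. Put $m=\sqrt{R/c}$.

If $m_j>m$, then $\varphi(m_j)\le e^{-cm}$. The indices with $1\le m_j\le m$ form an interval. Therefore
$$\sum_{j=0}^k\varphi(m_j)\le(k+1)e^{-cm}+1+\#\{j<k:\ m_j\le m,\ m_{j+1}\ge1\}.$$
By a union bound, each $j$ belongs to the last set with probability at most $m/R$. Taking expectations and letting $\varepsilon\to0$,
$$p\le\frac1{k+1}+e^{-\sqrt{cR}}+\frac1{\sqrt{cR}}\le\frac1{k+1}+\frac2{\sqrt{cR}} .$$

**Part (c).** Take $N=\lfloor MN_0\rfloor$, and let $A_1$ be a uniformly random subset of size $N_0$. Put $m=\lceil\frac M4\ln\frac1y\rceil$. Let $\theta$ be the probability that $A_1$ avoids a given $m$-element set. Then $\theta\to(1-1/M)^m$ as $N_0\to\infty$.

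The bounds for $j=0$ and $j=1$ give
$$1-p+\varepsilon\ge(1-\beta^m)\Pr[m_0>m],\qquad 1-p+\varepsilon\ge\theta\,\Pr[m_0\le m].$$
One of these two probabilities is at least $1/2$. In the limit,
$$1-p\ge\tfrac12\min\{1-\beta^m,\ (1-1/M)^m\}.$$
Since $\frac14y\ln\frac1y\le\frac1{10}$,
$$1-\beta^m\ge1-\exp\big(-\tfrac14y\ln\tfrac1y\big)\ge\tfrac15\,y\ln\tfrac1y.$$
Since $M\ge2$,
$$(1-1/M)^m\ge4^{-m/M}\ge\tfrac12\sqrt y\ge\tfrac12\,y\ln\tfrac1y.$$
Together these prove (c). ∎

## 7 The Optimal Success Probability and Its Consequences

### 7.1 Tight Bounds

**Theorem 7.1.** *For all $c\in(0,1)$ and $M\ge1$,*
$$\tfrac1{100}\min\{1,1/\alpha\}\ \le\ p^\star(c,M)\ \le\ \min\{1,1/\alpha\}.$$
*Moreover:*

1. *If $y=cM\le1/4$, then $1-p^\star\le7y\ln(1/y)$. If also $M\ge2$, then $1-p^\star\ge\frac1{10}y\ln(1/y)$.*
2. *If $c\to0$ and $\alpha\to a$ for a non-integer $a>0$, then $p^\star\to1/\lceil a\rceil$.*
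3. *If $\alpha\to\infty$ and either $c\to0$ or $c\to1$, then $\alpha p^\star\to1$.*

*Proof.* By Lemma 3.1 and Theorem 4.2, the selectors of Section 5 bound $p^\star$ from below. Theorem 6.1 bounds it from above. In particular, $p^\star\le1/\alpha$.

Suppose $c\le2^{-14}$. Then $\beta/(64c)\ge c^{-1/2}$, so Theorem 5.2(b) with $s=4$ gives
$$p^\star\ge\frac1{2\lceil8\alpha/3\rceil}\ge\frac18\min\{1,1/\alpha\}.$$

Suppose $c>2^{-14}$. The ratio $\ln(1/c)/(1-c)$ decreases in $c$, so $\ln(1/c)\le10\beta$. Theorem 5.1 with $s=2$ gives $p^\star\ge\beta/(4(\ell+\ln4))$. If $\ell\ge1$, this is at least $\beta/(10\ell)\ge1/(100\alpha)$. If $\ell<1$, then $\beta>1/e$, and the bound exceeds $1/100$.

Item 1 combines Theorems 5.2(a) and 6.1(c).

As $c\to0$, Theorem 5.2(b) with $s=\ln(1/c)$ gives, uniformly in $M$,
$$p^\star\ge\frac{1-o(1)}{\lceil(1+o(1))\alpha\rceil}.$$
This proves the lower bound in item 2, and item 3 when $c\to0$.

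The upper bound in item 2 is trivial for $a<1$. For $a>1$, put $k=\lfloor a\rfloor$ and $R=\lfloor M^{1/k}\rfloor$. Since $M=c^{-a+o(1)}$ and $a>k$, we have $cR\to\infty$. Now apply Theorem 6.1(b).

Finally, as $c\to1$ we have $\ell\to\infty$ and $\ln(1/c)\sim\beta$. Theorem 5.1 with $s=\ell$ gives $p^\star\ge(1-o(1))\beta/\ell$, which completes item 3. ∎

The generator can also work without knowing $M$. It picks $j\ge1$ with probability $1/(j(j+1))$ and runs with the bound $2^{2^j}$. For fixed $c$ and large $M$, this succeeds with probability $\Omega\big(1/(\ln M\,(\ln\ln M)^2)\big)$.

### 7.2 Characterization of the Tolerable Displacement

**Theorem 7.2.** *Fix $c\in(0,1)$ and a nondecreasing $g$, and consider streams with $c$-noise and displacement $g$.*

1. *If $\liminf g(n)/n<\infty$, there is $p>0$ such that every countable collection has a generator with success probability at least $p$, under arbitrary omissions.*
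2. *If $g(n)/n\to\infty$, or if the order is unrestricted, no generator guarantees any success probability $p>0$ for $\mathcal P$, even without omissions.*

*Proof.* For the first part, choose $M\ge1$ such that $\mathcal T=\{n:g(n)\le Mn\}$ is infinite. Apply Lemma 3.1 and Theorems 4.2 and 5.1.

In the second part, every $M$-bounded stream is allowed, for every $M$. Theorem 6.1(a) gives $p\le\ln(1/c)/\ln(M/\beta)$, which tends to zero as $M\to\infty$. ∎

Say that a list of generators succeeds if at least one of its members does.

**Corollary 7.3 (Lists).** *Fix $c,\delta\in(0,1)$. On $M$-bounded streams with $c$-noise, every countable collection has a list of $O(\lceil(1+\alpha)\ln(1/\delta)\rceil)$ randomized generators that succeeds with probability at least $1-\delta$. For $\mathcal P$, no finite list achieves this if the generators are deterministic or the order is unrestricted.*

*Proof.* For the first claim, run independent copies of the generator from Theorem 7.1. For unrestricted orders, following a uniformly random member of a successful list would contradict Theorem 7.2.

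Given $k$ deterministic generators, run them on $1,2,3,\dots$ and take $q>k/c$. Each generator outputs infinitely often from some residue class modulo $q$. Deleting these classes from $\mathbb N$ gives a target in $\mathcal P$ on which all $k$ fail. The stream is $1$-bounded with $c$-noise for this target. ∎

### 7.3 Limits on Density and Oracle Access

The example in Section 1 shows that success with probability one is impossible. We finish with the other two limitations. In both proofs, $q>1/c$ is an integer and the stream is $1,2,3,\dots$, which is $1$-bounded for every language.

**Proposition 7.4 (Density).** *Let $p>0$. On $1$-bounded streams with $c$-noise, no generator for $\mathcal P$ guarantees that, with probability at least $p$, it succeeds and its outputs have positive upper density in the target.*

*Proof.* Let $L_i\in\mathcal P$ consist of the integers whose $i$-th base-$q$ digit from the right is nonzero. The stream has $c$-noise for each $L_i$. Any $j$ of these languages intersect in a set of density $(1-1/q)^j$.

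Let $V$ be the random set of indices $i$ for which the run succeeds. If $V$ is infinite, the outputs have density zero in $\mathbb N$, and hence in every $L_i$. So the probability of a dense success for $L_i$ is at most $\Pr[i\in V,\ |V|<\infty]$. This tends to zero as $i\to\infty$, by dominated convergence. ∎

**Proposition 7.5 (Membership Queries).** *Let $p>0$. Consider a randomized algorithm whose only access to the collection is through queries "is $z\in L_i$?", almost surely finitely many per step. It cannot guarantee success probability $p$ for all finite collections on $1$-bounded streams with $c$-noise.*

*Proof.* Take $k>q/p$. Let $\chi_1,\chi_2,\dots$ list every map $[k]\to\mathbb Z_q$ infinitely often. We cut $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$ with lengths divisible by $q$. For $z\in I_j$ and $i\in[k]$, put $z\in L_i$ exactly when $z\not\equiv\chi_j(i)\pmod q$. The stream then has $c$-noise for every $L_i$.

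Given $I_1,\dots,I_{j-1}$, let $n_j$ be the next integer, and provisionally let $I_j$ contain all the remaining integers. Run the algorithm on this provisional collection. End $I_j$ so late that, with probability at least $1-2^{-j}$, all queries and outputs in the first $n_j$ steps lie in $I_1\cup\dots\cup I_j$.

On that event, those steps are the same for the final collection. Since $w_{n_j}>n_j$, we get $w_{n_j}\in I_j$. By Borel–Cantelli, this almost surely holds for all large $j$.

Any $q$ indices are mapped onto $\mathbb Z_q$ by infinitely many $\chi_j$. For such $j$, no string of $I_j$ lies in all $q$ of their languages. So almost surely the run succeeds for fewer than $q$ indices. Hence some $L_i$ has success probability below $q/k<p$. ∎

## References

[AAA+09] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.

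[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

[BPZ26] Y. Bai, D. Panigrahi, and I. Zhang. Language generation in the limit: Noise, loss, and feedback. SODA 2026.

[CLS+26] Z. Cai, S. Li, Y. Shen, K. Wang, and P. Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320.

[CP25] M. Charikar and C. Pabbaraju. Exploring facets of language generation in the limit. COLT 2025.

[DR98] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.

[EFKT01] R. El-Yaniv, A. Fiat, R. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[FLT+22] H. Fu, P. Lu, Z. G. Tang, A. Turkieltaub, H. Wu, J. Wu, and Q. Zhang. Oblivious online contention resolution schemes. arXiv:2111.10607.

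[FSZ16] M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. SODA 2016.

[HRS21] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. FOCS 2021.

[KM24] J. Kleinberg and S. Mullainathan. Language generation in the limit. NeurIPS 2024.

[KPR26] J. Kleinberg, C. Peale, and O. Reingold. Mistake-bounded language generation. arXiv:2605.10809.

[LRT26] J. Li, V. Raman, and A. Tewari. No-regret language generation. arXiv:2610.23641.

[LZ26] A. Li and I. Zhang. Characterizing the effect of noise in language generation in the limit. arXiv:2601.21237.

[MVYZ25] A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Language generation with infinite contamination. arXiv:2511.07417.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 1989.

[PWZ26] D. Panigrahi, F. Wei, and I. Zhang. Language generation beyond adversarial examples. arXiv:2612.00881.

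[RR25] A. Raman and V. Raman. Generation from noisy examples. ICML 2025.
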